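\documentclass[10pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\bibpunct{(}{)}{,}{a}{}{;}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\sn}{sn}
\newcommand{\ps}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Sparse equilibria of two-player games with quantifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hedges proved that a finite game has a mixed equilibrium when each
quantifier has closed graph and convex values and is attained by a
selection function. We ask how much randomisation is saved by further
selection functions. Suppose that two players have $n$ moves each, and
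that their quantifiers are attained by $j+1$ and $k+1$ selection
functions, no two of which ever agree. It is proven that some
equilibrium uses at most $\max(1,n-j-k)$ moves per player, and that
this is optimal for all $n$, $j$ and $k$. The proof applies the Hopf
trace formula to Koszul complexes. For rectangular games the optimal
bound is found to within a factor $e$ and rounding. Two players who
both use the median quantifier need at most two moves each, and an
exact equilibrium can be found in polynomial time. For any fixed
number of players with $n$ moves each, all accepting at least a fixed
proportion of their moves, there is a threshold above which pure
equilibria exist and below which supports of size linear in $n$ can be
needed.
\end{abstract}

\section{Introduction}

Randomisation is the price of an existence theorem for equilibria. In
rock-paper-scissors the players must use all three moves, and for every
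$n$ there is an $n \times n$ game in which they must use all $n$. The
reason is that a maximiser is hard to please. Faced with a function
$p : X \to \R$ giving the expected outcome of each move, a maximiser is
content with the move $a$ only if
\[ p(a) = \max_{b \in X} p(b) \]
and typically there is just one such move.

In the games of \citet{escardo11} the maximum is replaced by a
\emph{quantifier}, which assigns to each $p : X \to R$ a set
$\varphi(p) \subseteq R$ of acceptable outcomes. A \emph{selection
function} $\varepsilon : (X \to R) \to X$ \emph{attains} $\varphi$ if
the move $\varepsilon(p)$ always leads to an acceptable outcome.
\citet{hedges13} extended the theorem of \citet{nash50} to this setting.
Under closedness and convexity assumptions, one selection function for
each player is enough to give a mixed equilibrium.

What does a second selection function buy? Say that $\varphi$ has
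\emph{slack $j$} if it is attained by $j+1$ selection functions, no two
of which ever agree. An example is a player who is content whenever at
most $j$ moves would do strictly better. Such a player can simply
discard $j$ moves and maximise over the rest. If two players of this
kind have $n$ moves each and slacks $j$ and $k$, this gives an
equilibrium with supports of size at most $n - \max(j,k)$.

The main result of this paper is that the two slacks add. For all
quantifiers allowed by Hedges' theorem, two players with $n$ moves each
and slacks $j$ and $k$ have an equilibrium with supports of size at most
\[ \max(1,\ n - j - k) \]
and a single zero-sum game for each $n$ shows that no smaller number
will do. A special case can be stated without mentioning quantifiers:
\emph{if $j + k < n$, every $n \times n$ bimatrix game has a mixed
profile with supports of size at most $n-j-k$ in which the first player
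uses only their best $j+1$ replies and the second only their best $k+1$
replies}, ties included.

The closest earlier work is that of \citet{pradelski26}, who study pure
profiles in which each player uses one of their few best replies. Their
proposition 2 and the remark following it give the threshold for such a
profile to exist in every game, and the complexity of finding one is
studied in \citep{ahunbay26}. This is the case of supports of size $1$.
Our formula fills in the whole range between that case and Nash's
theorem. Small supports can also be obtained by sampling
\citep{althofer94, lipton03}, and when players compete only with the
average of a fixed proportion of their moves, the size does not depend
on $n$ \citep[corollary 3.3]{daskalakis23}. Those results allow an
additive error in the payoffs, whereas all equilibria in this paper are
exact. The sparse KKM theorems of \citet{soberon21} and
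\citet{mcginnis21} are of a different kind from the sparse coincidence
theorem proven here. They weaken the covering hypothesis of the
colourful KKM theorem, and do not confine the solution to a face of
small dimension.

In section 3 slack and the support number are defined. In section 4 we
prove the topological result on which the upper bounds rest (theorem
\ref{coincidence}). In section 5 it is applied to two-player games
(theorem \ref{sparse-nash}) and matched with a lower bound (theorem
\ref{support-number}). Section 6 treats continuous single-valued
quantifiers with real outcomes, such as the median. These have no slack,
but a similar formula holds for them (theorems \ref{single-valued} to
\ref{median}). Section 7 locates the boundary between constant and
linear supports for any fixed number of players (theorem \ref{many}).

\section{Preliminaries}

For a finite set $X$ we write $\Delta(X)$ for the simplex of probability
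distributions on $X$. Each $a \in X$ is identified with a vertex of
$\Delta(X)$, and for $S \subseteq X$ we regard $\Delta(S)$ as a face of
$\Delta(X)$. The \emph{support} of $x \in \Delta(X)$ is
$\supp x = \{a \mid x(a) > 0\}$. A tuple of distributions is
\emph{$s$-sparse} if each has support of size at most $s$. If $x$ is a
tuple then $x(i \mapsto a)$ is the result of replacing its $i$th
component by $a$, and $x_{-i}$ is the result of deleting that component.

A map $F : Z \to \ps(W)$ between topological spaces has \emph{closed
graph} if $\{(z,w) \mid w \in F(z)\}$ is closed. Finite sets are
discrete, so for finite $W$ this says that each set
$\{z \mid w \in F(z)\}$ is closed.

Following \citet[section 5]{hedges13}, a \emph{finite game} has finitely
many players, and player $i$ has
\begin{itemize}
\item a finite nonempty set $X_i$ of moves;
\item a real topological vector space $R_i$ of outcomes;
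\item an outcome function $q_i : \prod_l X_l \to R_i$;
\item a quantifier $\varphi_i : (X_i \to R_i) \to \ps(R_i)$ with
nonempty closed convex values, and with closed graph for the topology of
pointwise convergence.
\end{itemize}
These conditions are part of the meaning of `finite game' throughout.
Let $q_i^*$ be the multi-affine extension of $q_i$ to
$\prod_l \Delta(X_l)$. The \emph{context} of player $i$ at a mixed
profile $x$ is the function
\[ p_i^x : X_i \to R_i \qquad p_i^x(a) = q_i^*(x(i \mapsto a)) \]
It depends continuously on $x_{-i}$, and not at all on $x_i$. The
profile $x$ is an \emph{equilibrium} (in Hedges' terms, a mixed strategy
abstract Nash equilibrium) if
\[ q_i^*(x) \in \varphi_i(p_i^x) \]
for each $i$. Theorem 3 of \citep{hedges13} says that a finite game has
an equilibrium if each quantifier is attained by a selection function.

We use three standard facts.

\emph{The Hopf trace formula} \citep[\S 22]{munkres84}. If $\alpha$ is a
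chain map from a bounded complex $C$ of finite-dimensional real vector
spaces to itself, then
\[ \sum_d (-1)^d \tr(\alpha \mid C_d)
 = \sum_d (-1)^d \tr(\alpha_* \mid H_d(C)) \]

\emph{Exactness of the Koszul complex} \citep[chapter 17]{eisenbud95}.
Let $P = \R[z_0,\ldots,z_j]$ and let $u$ be a linear map from a
finite-dimensional space $V$ to the space of linear forms in $P$. The
Koszul complex of $u$ is $\bigwedge V \otimes P$ with differential
\[ v_1 \wedge \cdots \wedge v_d \otimes w \ \mapsto\
 \sum_{l=1}^d (-1)^{l-1}\,
 v_1 \wedge \cdots \wedge \widehat{v_l} \wedge \cdots \wedge v_d
 \otimes u(v_l)\, w \]
If $u$ is bijective then the homology is a single copy of $\R$, in
exterior degree $0$ and polynomial degree $0$.

\emph{Connected fibres.} If a compact space maps continuously onto a
connected Hausdorff space, and all fibres are connected, then the space
is connected.

\section{Quantifiers with slack}

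In this section we define the quantity to be computed.

\begin{definition}[Slack]
Let $X$ be finite and $0 \le j < |X|$. A quantifier
$\varphi : (X \to R) \to \ps(R)$ has \emph{slack $j$} if for every $p$
there are at least $j+1$ moves $a \in X$ with $p(a) \in \varphi(p)$.
\end{definition}

Equivalently, $\varphi$ is attained by selection functions
$\varepsilon_0,\ldots,\varepsilon_j$ whose values at each $p$ are
distinct. Slack $0$ is the hypothesis of Hedges' theorem.

\begin{definition}[Order statistics and threshold quantifiers]
For $p : X \to \R$ and $0 \le j < |X|$, let
\[ \ord_j(p) = \max_{|S| = j+1}\ \min_{a \in S} p(a) \]
be the $(j+1)$th largest value of $p$, counted with multiplicity. The
$j$th \emph{threshold quantifier} is
\[ \theta_j(p) = [\ord_j(p), \infty) \]
\end{definition}

Since $\ord_j$ is continuous, $\theta_j$ can be used in a finite game,
and it has slack $j$. An outcome $v$ lies in $\theta_j(p)$ iff at most
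$j$ moves have $p(a) > v$.

Slack does not need an order on outcomes. For example, if $R$ is normed
then $\varphi(p)$ could be the smallest closed ball centred at the mean
of $p$ which contains $p(a)$ for at least $j+1$ moves $a$. This
describes a player who wants a typical outcome.

\begin{definition}[Support number]
Let $0 \le j < m$ and $0 \le k < n$. A finite two-player game has
\emph{type $(m,j;n,k)$} if the first player has $m$ moves and a
quantifier with slack $j$, and the second has $n$ moves and a quantifier
with slack $k$. The \emph{support number} $\sn(m,j;n,k)$ is the least
$s \ge 1$ such that every game of this type has an $s$-sparse
equilibrium.
\end{definition}

\section{A sparse coincidence theorem}

Throughout this section we fix $X = \{1,\ldots,m\}$,
$Y = \{1,\ldots,n\}$ and integers $0 \le j < m$, $0 \le k < n$ and
$s \ge 1$.

A classical route to fixed points of set-valued maps is to pass to
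chains or homology and compute a trace \citep{eilenberg46}. Here the
space is the set of distributions with support of size at most $s$. It
is a skeleton of a simplex, and its top homology contributes to the
trace in a way we cannot control. We therefore construct a whole vector
space of chain maps, so large that the top homology cannot account for
all of the traces at once. The room for this comes from using chains
with polynomial coefficients.

\begin{definition}[Divisible chains]
Let $A$ be the space of homogeneous polynomials of degree $s$ in
$\R[z_0,\ldots,z_j]$. For $a \in X$ and $S \subseteq X$ put
\[ u_a = \sum_{l=0}^j a^l z_l \qquad u_S = \prod_{a \in S} u_a \qquad
 A_S = \{ w \in A \mid u_S \text{ divides } w \} \]
For $N \subseteq X$ the complex $C(N)$ of \emph{divisible chains} has
\[ C_d(N) = \bigoplus_{S \subseteq N,\ |S| = d} A_S\,[S] \]
with the simplicial boundary: if $S = \{a_1 < \cdots < a_d\}$ then
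\[ \partial(w[S]) = \sum_{l=1}^d (-1)^{l-1}\, w\,[S \setminus \{a_l\}] \]
\end{definition}

Chains are graded by the number of vertices, and the empty simplex is
included. Thus $C_0(N) = A$, and $C_d(N) = 0$ for $d > s$. Since
$A_S \subseteq A_{S'}$ for $S' \subseteq S$, we have a subcomplex of the
augmented simplicial chain complex of $\Delta(N)$ with coefficients in
$A$. Note that
\[ \dim A = \binom{j+s}{s} \]

The same construction for $Y$, with $k$ in place of $j$, gives spaces
$B$ and $B_T$ for $T \subseteq Y$, and a complex which we call $C'(Y)$.

\begin{lemma}\label{homology}
If $|N| > j$ then $H_d(C(N)) = 0$ for $d \ne s$, and
\[ \dim H_s(C(N)) = \binom{|N|-1-j}{s} \]
\end{lemma}

\begin{proof}
Let $V$ have basis $(v_a)_{a \in N}$, and let $u(v_a) = u_a$. For
$S = \{a_1 < \cdots < a_d\}$ and $w$ homogeneous of degree $s-d$, the
assignment
\[ v_{a_1} \wedge \cdots \wedge v_{a_d} \otimes w
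 \ \mapsto\ u_S\, w\,[S] \]
commutes with the differentials. It identifies $C(N)$ with the summand
of the Koszul complex of $u$ in which the exterior and polynomial
degrees add up to $s$.

Any $j+1$ of the forms $u_a$ are linearly independent, by the
Vandermonde determinant. So $u$ is surjective, and $V = V' \oplus W$,
where $u$ is bijective on $V'$ and $W = \ker u$ has dimension
$|N|-1-j$. The Koszul complex of $u$ is the tensor product of the Koszul
complex of $u|_{V'}$ with $\bigwedge W$, which has zero differential.
Its homology is therefore $\bigwedge W$, all in polynomial degree $0$.
The part of total degree $s$ is $\bigwedge^s W$.
\end{proof}

Given a chain map $\alpha : C'(Y) \to C(X)$ and sets $S \subseteq X$,
$T \subseteq Y$ of equal size, we write $\alpha_{ST} : B_T \to A_S$ for
the corresponding block of $\alpha$. The next lemma adapts the method of
acyclic carriers \citep[\S 13]{munkres84} to divisible chains.

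\begin{lemma}\label{lifting}
Let $F : \Delta(Y) \to \ps(X)$ have closed graph, with $|F(y)| > j$ for
all $y$. Then every linear map $f : B \to A$ is the degree $0$ part of a
chain map $\alpha : C'(Y) \to C(X)$ with the following property: if
$S$ and $T$ are nonempty and $\alpha_{ST} \ne 0$, then
$S \subseteq F(y)$ for some $y \in \Delta(T)$.
\end{lemma}

\begin{proof}
For a simplex $\sigma$ of a subdivision of $\Delta(Y)$, let $N(\sigma)$
be the union of the sets $F(v)$ over the vertices $v$ of $\sigma$, and
let $T(\sigma)$ be the union of the supports of those vertices.

For each nonempty $T \subseteq Y$ the sets
\[ \{ y' \in \Delta(T) \mid F(y') \subseteq F(y) \}
 \qquad (y \in \Delta(T)) \]
form an open cover of $\Delta(T)$, because $F$ has closed graph. Take an
iterated barycentric subdivision $K$ of $\Delta(Y)$ whose mesh is less
than a Lebesgue number of each of these finitely many covers. Then for
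every nonempty simplex $\sigma$ of $K$,
\begin{equation}\label{fine}
N(\sigma) \subseteq F(y) \quad \text{for some } y \in \Delta(T(\sigma))
\end{equation}

Orient the simplices of $K$, and let $D_d$ be the direct sum of the
spaces $B_{T(\sigma)}[\sigma]$ over the simplices $\sigma$ with $d$
vertices. In particular $D_0 = B$. If $\tau$ is a face of $\sigma$ then
$B_{T(\sigma)} \subseteq B_{T(\tau)}$, so $D$ is a subcomplex of the
augmented chain complex of $K$ with coefficients in $B$. Since
$|T(\sigma)| \ge d$, we have $D_d = 0$ for $d > s$. The usual
subdivision operator sends $w[T]$ to a signed sum of terms $w[\sigma]$,
where $\sigma$ has full dimension in $\Delta(T)$ and hence
$T(\sigma) = T$. It therefore restricts to a chain map
\[ \mathrm{sd} : C'(Y) \to D \]
which is the identity in degree $0$.

We construct a chain map $\gamma : D \to C(X)$, sending each
$B_{T(\sigma)}[\sigma]$ into $C(N(\sigma))$, by induction on the degree.
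In degree $0$ let $\gamma = f$. Suppose $\sigma$ has $d$ vertices, where
$1 \le d \le s$, and let $w$ run through a basis of $B_{T(\sigma)}$.
Since $N(\tau) \subseteq N(\sigma)$ for the faces $\tau$ of $\sigma$, the
chain $\gamma\,\partial(w[\sigma])$ lies in $C_{d-1}(N(\sigma))$, and it
is a cycle by the induction hypothesis. We have $|N(\sigma)| > j$ and
$d - 1 < s$, so by lemma \ref{homology} it is the boundary of an element
of $C_d(N(\sigma))$. Choose such an element as $\gamma(w[\sigma])$, and
extend linearly.

Let $\alpha = \gamma \circ \mathrm{sd}$. If $\alpha_{ST} \ne 0$ then
$S \subseteq N(\sigma)$ for some $\sigma$ with $T(\sigma) = T$, and
(\ref{fine}) gives the required $y$.
\end{proof}

\begin{theorem}[Sparse coincidence theorem]\label{coincidence}
Let $F : \Delta(Y) \to \ps(X)$ and $G : \Delta(X) \to \ps(Y)$ have closed
graph, with $|F(y)| > j$ and $|G(x)| > k$ for all $x$ and $y$. Suppose
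that
\begin{equation}\label{criterion}
\binom{j+s}{s}\binom{k+s}{s} > \binom{m-1-j}{s}\binom{n-1-k}{s}
\end{equation}
Then there is an $s$-sparse pair $(x,y) \in \Delta(X) \times \Delta(Y)$
with
\[ \supp x \subseteq F(y) \qquad \supp y \subseteq G(x) \]
\end{theorem}

\begin{proof}
Suppose there is no such pair. Let $f : B \to A$ and $g : A \to B$ be
linear. Apply lemma \ref{lifting} to $F$ and $f$, and with the roles of
$X$ and $Y$ exchanged to $G$ and $g$, to obtain chain maps
\[ \alpha : C'(Y) \to C(X) \qquad \beta : C(X) \to C'(Y) \]

Let $1 \le d \le s$ and $|S| = |T| = d$. If $\alpha_{ST}$ and
$\beta_{TS}$ were both nonzero, we would have $y \in \Delta(T)$ with
$S \subseteq F(y)$ and $x \in \Delta(S)$ with $T \subseteq G(x)$. Then
$(x,y)$ would be a pair of the required kind. Hence
\[ \tr(\beta\alpha \mid C'_d(Y))
 = \sum_{|S| = |T| = d} \tr(\beta_{TS}\,\alpha_{ST}) = 0 \]
Only degree $0$ contributes to the left side of the Hopf trace formula,
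and by lemma \ref{homology} only degree $s$ contributes to the right.
Writing $H = H_s(C(X))$ and $H' = H_s(C'(Y))$, we obtain
\begin{equation}\label{trace}
\tr(gf) = (-1)^s \tr(\beta_* \alpha_*)
\end{equation}
where $\alpha_* : H' \to H$ and $\beta_* : H \to H'$.

Now let $M = \dim A \cdot \dim B$. The trace pairing is nondegenerate,
so there are bases $f_1,\ldots,f_M$ of $\Hom(B,A)$ and
$g_1,\ldots,g_M$ of $\Hom(A,B)$ with $\tr(g_h f_l)$ equal to $1$ if
$h = l$ and $0$ otherwise. Choose one chain map $\alpha^l$ for each
$f_l$, and one chain map $\beta^h$ for each $g_h$. Equation
(\ref{trace}) holds for every pair, so
\[ \tr(\beta^h_* \alpha^l_*) = \begin{cases}
 (-1)^s & \text{if } h = l \\ 0 & \text{otherwise} \end{cases} \]
It follows that $\alpha^1_*,\ldots,\alpha^M_*$ are linearly independent
in $\Hom(H',H)$. Therefore
\[ \dim A \cdot \dim B \le \dim H \cdot \dim H' \]
and by lemma \ref{homology} this contradicts (\ref{criterion}).
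\end{proof}

For $s = 1$, condition (\ref{criterion}) is equivalent to
$(j+1)n + (k+1)m > mn$, and the theorem is the pigeonhole principle
applied to the cells of an $m \times n$ matrix.

\section{Two-player games}

We first translate theorem \ref{coincidence} into a statement about
games.

\begin{theorem}[Sparse existence theorem]\label{sparse-nash}
If $s \ge 1$ satisfies (\ref{criterion}) then every finite game of type
$(m,j;n,k)$ has an $s$-sparse equilibrium. It can be chosen so that, for
each player, every move $a$ in the support satisfies
$p(a) \in \varphi(p)$, where $p$ and $\varphi$ are that player's context
and quantifier.
\end{theorem}

\begin{proof}
Write $p^y(a) = q_1^*(a,y)$ and $p^x(b) = q_2^*(x,b)$ for the two
contexts, and let
\[ F(y) = \{ a \mid p^y(a) \in \varphi_1(p^y) \} \qquad
 G(x) = \{ b \mid p^x(b) \in \varphi_2(p^x) \} \]
These maps have closed graph because the quantifiers do, and
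$|F(y)| > j$ and $|G(x)| > k$ by the definition of slack. Take $(x,y)$
from theorem \ref{coincidence}. Then
\[ q_1^*(x,y) = \sum_{a \in \supp x} x(a)\, p^y(a) \]
is a convex combination of points of the convex set $\varphi_1(p^y)$,
and so lies in it. The same holds for the second player.
\end{proof}

The lower bound comes from a game whose moves are equally spaced points
on the circle $\R/\mathbb Z$.

\begin{definition}[Cotangent game]
Let $\eta = 1/(2n)$ if $m = n$, and $\eta = 1/(2mn)$ otherwise. The
$m \times n$ \emph{cotangent game} has the disjoint move sets
\[ X = \{ \eta + l/m \mid 0 \le l < m \} \qquad
 Y = \{ l/n \mid 0 \le l < n \} \]
in $\R/\mathbb Z$, and the outcome functions
\[ q_1(a,b) = \cot \pi(a-b) \qquad q_2(a,b) = \cot \pi(b-a) \]
\end{definition}

This game is zero-sum, and for $m = n = 2$ it is matching pennies. Its
useful property is that mixing does not change the distribution of the
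cotangent. This is the periodic form of an identity of \citet{boole57}
(see also \citealp{loomis46}), and we include the proof.

\begin{lemma}\label{boole}
Let $y$ be a probability distribution on $\R/\mathbb Z$ with finite
support $T$, and let $0 < L < 1$. Put
\[ h(t) = \sum_{b \in T} y(b) \cot \pi(t-b) \qquad (t \notin T) \]
Then $\{ t \mid h(t) > \cot \pi L \}$ is a disjoint union of arcs
$(b, b + \ell_b)$, one for each $b \in T$, and $\sum_b \ell_b = L$.
\end{lemma}

\begin{proof}
Let $c = \cot \pi L$. Between consecutive points of $T$ the function $h$
decreases strictly from $+\infty$ to $-\infty$. So the set has the
stated form, with $h(b + \ell_b) = c$ and $0 < \sum_b \ell_b < 1$.

Put $z = \exp(2\pi\ii t)$ and $z_b = \exp(2\pi\ii b)$, so that
$\cot \pi(t-b) = \ii (z+z_b)/(z-z_b)$. The $|T|$ distinct numbers
$z_b \exp(2\pi\ii \ell_b)$ are then the roots of
\[ \ii \sum_{b \in T} y(b)(z+z_b) \prod_{b' \ne b} (z - z_{b'})
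 - c \prod_{b \in T} (z - z_b) \]
This polynomial has degree $|T|$, leading coefficient $\ii - c$ and
constant term $-(\ii + c)\prod_b (-z_b)$. Taking the product of its
roots gives
\[ \exp\Big(2\pi\ii \sum_b \ell_b\Big) = \frac{c+\ii}{c-\ii}
 = \exp(2\pi\ii L) \]
Both $\sum_b \ell_b$ and $L$ lie in $(0,1)$, so they are equal.
\end{proof}

\begin{lemma}\label{cotangent}
Let $(x,y)$ be an equilibrium of the $m \times n$ cotangent game with
quantifiers $\theta_j$ and $\theta_k$, and let $S = \supp x$ and
$T = \supp y$. Then
\[ \frac{j + |T|}{m} + \frac{k + |S|}{n} \ge 1 \]
If $m = n$ then moreover $|S| + |T| \ge 2(n-j-k)$.
\end{lemma}

\begin{proof}
Write $q_1^*(x,y) = \cot \pi L$ with $0 < L < 1$, so that
$q_2^*(x,y) = \cot \pi(1-L)$. The moves which would give the first
player strictly more are the points of $X$ in the arcs
$(b, b+\ell_b)$ of lemma \ref{boole}, and there are at most $j$ of them.
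An open arc of length $\ell$ contains at least $m\ell - 1$ points of $X$.
Summing over the arcs, and arguing in the same way for the second
player, we have
\[ j \ge mL - |T| \qquad k \ge n(1-L) - |S| \]
The first claim follows by eliminating $L$.

If $m = n$ then the points of $X$ lie at distances
$\frac{1}{2n}, \frac{3}{2n}, \ldots$ after each point of $Y$, and vice
versa. So an arc $(b, b + \ell)$ with $b \in Y$ contains at least
$n\ell - \frac12$ points of $X$, and likewise with $X$ and $Y$ exchanged.
Hence
\[ j \ge nL - \tfrac12 |T| \qquad k \ge n(1-L) - \tfrac12 |S| \]
and we add these inequalities.
\end{proof}

\begin{theorem}[The support number]\label{support-number}
For all $0 \le j, k < n$,
\[ \sn(n,j;n,k) = \max(1,\ n-j-k) \]
For all $0 \le j < m$ and $0 \le k < n$, with
$\mu = (mn - jn - km)/(m+n)$,
\[ \max(1,\mu) \le \sn(m,j;n,k) \le \max(1, \lceil e\mu \rceil) \]
The lower bounds already hold for zero-sum games with real outcomes and
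threshold quantifiers.
\end{theorem}

\begin{proof}
The lower bounds are lemma \ref{cotangent}. For the upper bounds it
suffices, by theorem \ref{sparse-nash}, to check (\ref{criterion}).

Let $m = n$ and $s = \max(1, n-j-k)$. Then $j + s > n-1-k$ and
$k + s > n-1-j$. Since $s \ge 1$, this gives
\[ \binom{j+s}{s} > \binom{n-1-k}{s} \qquad
 \binom{k+s}{s} > \binom{n-1-j}{s} \]
and (\ref{criterion}) follows.

In general let $s = \max(1,\lceil e\mu \rceil)$. We may assume that the
right side of (\ref{criterion}) is nonzero. Put $J = j + s/e$ and
$K = k + s/e$. The geometric mean is superadditive and is at most the
arithmetic mean, so
\begin{align*}
\Big( s! \binom{j+s}{s} \Big)^{1/s}
 &= \prod_{l=1}^s (j+l)^{1/s} \ge j + (s!)^{1/s} > J \\
0 < \Big( s! \binom{m-1-j}{s} \Big)^{1/s}
 &= \prod_{l=1}^s (m-j-l)^{1/s} \le m - j - \frac{s+1}{2} \le m - J
\end{align*}
The same holds with $n, k, K$ in place of $m, j, J$. Finally
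$s \ge e\mu$ says that $Jn + Km \ge mn$, that is,
$JK \ge (m-J)(n-K)$. This proves (\ref{criterion}).
\end{proof}

The statement about bimatrix games in the introduction is theorem
\ref{sparse-nash} for the quantifiers $\theta_j$ and $\theta_k$, with
$s = n-j-k$.

The second player's slack may be usable only by breaking symmetry.
Consider the symmetric $n \times n$ game in which both players use
$\theta_j$, and both receive $-1$ if their moves agree and $0$
otherwise. If $|\supp x| < n - j$ then at the profile $(x,x)$ the
expected outcome is negative, while more than $j$ moves would give $0$.
So every symmetric equilibrium uses at least $n-j$ moves. In particular
the analogue of theorem \ref{coincidence} for a single map
$\Delta(X) \to \ps(X)$, with the bound $\max(1,n-2j)$, is false.

\section{Single-valued quantifiers}

A function $\varphi : (X \to \R) \to \R$ can be regarded as the
quantifier $p \mapsto \{\varphi(p)\}$. A player who uses it must hit the
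outcome $\varphi(p)$ exactly. Such a quantifier never has slack $1$, as
can be seen by taking $p$ injective. Nevertheless equilibria are sparse
when there are many moves on both sides of the target.

\begin{definition}[Depth]
A function $\varphi : (X \to \R) \to \R$ has \emph{depth $j$} if for
every $p$ there are at least $j+1$ moves with $p(a) \ge \varphi(p)$ and
at least $j+1$ moves with $p(a) \le \varphi(p)$.
\end{definition}

For example, if $j \le (|X|-1)/2$ then $\ord_j$ and $\ord_{|X|-1-j}$ are
continuous, attained and of depth $j$.

\begin{theorem}\label{single-valued}
Consider an $m \times n$ game with real outcomes whose quantifiers are
single-valued, continuous, attained by selection functions, and of
depths $j$ and $k$. If $s \ge 2$ satisfies (\ref{criterion}) then the
game has an $s$-sparse equilibrium.
\end{theorem}

\begin{proof}
Let $\Sigma_X \subseteq \Delta(X)$ and $\Sigma_Y \subseteq \Delta(Y)$ be
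the sets of distributions with support of size at most $s$. They are
compact, and they are connected because $s \ge 2$. On
$Z = \Sigma_X \times \Sigma_Y$ define continuous functions
\[ f(x,y) = q_1^*(x,y) - \varphi_1(p^y) \qquad
 g(x,y) = q_2^*(x,y) - \varphi_2(p^x) \]
For each $y$ the function $f(-,y)$ is affine and vanishes at some
vertex, because $\varphi_1$ is attained. The same holds for each
$g(x,-)$. We suppose that $f$ and $g$ have no common zero in $Z$, and
derive a contradiction.

For each of the four choices of signs, theorem \ref{coincidence} applies
to
\[ F(y) = \{ a \mid \pm f(a,y) \ge 0 \} \qquad
 G(x) = \{ b \mid \pm g(x,b) \ge 0 \} \]
Hence the image of $Z$ under $(f,g)$ meets all four closed quadrants.

The set
\[ Z_0 = \{ (x,y) \in Z \mid x(a) f(a,y) = 0 \text{ for all } a \in X \} \]
is compact. Its fibre over $y$ is the intersection of $\Sigma_X$ with a
nonempty face of $\Delta(X)$, which is connected. So $Z_0$ is connected.
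Since $f$ vanishes on $Z_0$, the function $g$ has constant nonzero sign
there. Everything established so far is unaffected by replacing $g$ with
$-g$, so we may assume that $g > 0$ on $Z_0$.

The set $\{ (x,y) \in Z \mid g(x,y) \le 0 \}$ is also connected. Indeed
its fibre over $x$ is nonempty, every point $y$ of the fibre is joined
within the fibre by a segment to some vertex in $\supp y$, and any two
vertices in the fibre are joined by an edge. This set contains points
with $f \ge 0$ and points with $f \le 0$, and so it contains a point
$(x_0,y_0)$ with $f = 0$. Let $S = \supp x_0$ and
\[ O = \{ y \in \Sigma_Y \mid f(x,y) = 0 \text{ and } g(x,y) \le 0
 \text{ for some } x \in \Delta(S) \} \]
Then $O$ contains $y_0$, and it is closed by compactness.

Let $y \in O$. The zeros of $f(-,y)$ in $\Delta(S)$ form a convex set on
which $g(-,y)$ does not vanish, so $g(-,y)$ is negative on all of it.
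None of these zeros is a vertex $a$, since then $(a,y)$ would lie in
$Z_0$. Therefore there are $a, a' \in S$ with
\begin{equation}\label{straddle}
f(a,y) > 0 > f(a',y)
\end{equation}
These inequalities persist near $y$, and the zero of $f$ on the edge
$[a,a']$ moves continuously, so $g$ remains negative at that zero. Thus
$O$ is open, and so $O = \Sigma_Y$. It follows that $f(a,-)$ has no zero
on $\Sigma_Y$ for any $a \in S$. Hence a single pair $a, a'$ satisfies
(\ref{straddle}) for all $y \in \Sigma_Y$.

Finally consider
\[ \{ (x,y) \in [a,a'] \times \Sigma_Y \mid
 y(b)\, g(x,b) = 0 \text{ for all } b \in Y \} \]
This subset of $Z$ is compact and has nonempty connected fibres over
$[a,a']$, so it is connected. On it $g$ vanishes, and $f$ takes both
signs by (\ref{straddle}). So $f$ and $g$ have a common zero.
\end{proof}

\begin{theorem}[Order statistics]\label{order-statistics}
Let $n \ge 2$ and $0 \le j, k \le (n-1)/2$. The least $s$ such that every
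$n \times n$ game with real outcomes and quantifiers $\ord_j$ and
$\ord_k$ has an $s$-sparse equilibrium is $\max(2,\ n-j-k)$.
\end{theorem}

\begin{proof}
This value of $s$ satisfies (\ref{criterion}), as in the proof of
theorem \ref{support-number}, so it suffices by theorem
\ref{single-valued}. An equilibrium for $\ord_j$ and $\ord_k$ is also an
equilibrium for $\theta_j$ and $\theta_k$, so $s \ge n-j-k$ is necessary
by lemma \ref{cotangent}.

It remains to exclude $s = 1$ when $n$ is odd and $j = k = (n-1)/2$.
Take the moves to be the integers modulo $n$, and let $q_1(a,b)$ and
$q_2(a,b)$ be the residues in $\{0,\ldots,n-1\}$ of $a-b$ and $a-b+1$.
At a pure profile each context takes every value in $\{0,\ldots,n-1\}$
once. A pure equilibrium would therefore have $q_1 = q_2 = (n-1)/2$,
which is impossible.
\end{proof}

By a \emph{median quantifier} we mean the middle order statistic, or
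either of the two middle order statistics when the number of moves is
even. Finding an equilibrium for two maximisers is PPAD-complete
\citep{chen09}. For medians the problem is tractable.

\begin{theorem}[Median games]\label{median}
Every $m \times n$ game with real outcomes in which both players use a
median quantifier has a $2$-sparse equilibrium. If the outcomes are
rational then such an equilibrium, with real algebraic probabilities,
can be computed exactly in polynomial time.
\end{theorem}

\begin{proof}
The quantifiers have depths $j = \lfloor (m-1)/2 \rfloor$ and
$k = \lfloor (n-1)/2 \rfloor$. Since $j + 2 > m-1-j$ and
$k + 2 > n-1-k$, condition (\ref{criterion}) holds with $s = 2$, and
theorem \ref{single-valued} applies.

To find the equilibrium, try each of the $O(m^2n^2)$ choices of moves
$a, a', b, b'$, and put $x = (1-t)a + ta'$ and $y = (1-t')b + t'b'$. The
median of $p^y$ is a piecewise affine function of $t' \in [0,1]$, whose
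breakpoints are among the $O(m^2)$ crossings of the lines $p^y(c)$ for
$c \in X$. The same holds for $p^x$ and $t$. This cuts $[0,1]^2$ into
polynomially many rational rectangles. On each of them the equilibrium
conditions are two equations of degree at most $2$ in two variables,
with rational coefficients of polynomial size. A system of polynomial
equations and inequalities in a fixed number of variables can be
decided, and a real algebraic solution found, in polynomial time
\citep{basu06}.
\end{proof}

\section{Games with many players}

Suppose there are $r \ge 2$ players, each with moves $\{1,\ldots,n\}$
and slack $j$. It is convenient to put $c = n-1-j$, so that in any
context at most $c$ moves lead to unacceptable outcomes. For $r = 2$,
theorem \ref{support-number} shows that the support number starts to
grow linearly as soon as $c$ reaches $n/2$. We now show that for $r$
players linear growth starts at $n/r$.

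For pure strategies there is a familiar obstruction, taken from hat
guessing puzzles \citep{butler08}: player $i$ objects when the sum of
all the moves is congruent to $i$ modulo $r$. To use it against mixed
strategies the players must agree on one move from each support,
although none of them can see their own.

Players are indexed modulo $r$. Let $J(a)$ be the open interval
$(\frac{a-1}{n}, \frac{a}{n})$. Given a mixed profile $x$, let
$h_l : [0,1] \to [0,1]$ be the continuous function with $h_l(0) = 0$
which has slope $n\,x_l(a)$ on each $J(a)$. It is nondecreasing, and
$h_l(1) = 1$.

\begin{definition}[Visible profiles and rejected moves]
A pure profile $(a_1,\ldots,a_r)$ is \emph{visible} to player $i$ at $x$
if there are points $t_l \in J(a_l)$, one for each player $l$, such that
\[ a_l \in \supp x_l \quad \text{and} \quad t_{l+1} = h_l(t_l)
 \qquad \text{for all } l \ne i \]
Player $i$ \emph{rejects} the move $a$ at $x$ if some profile visible to
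$i$ has $a_i = a$ and $\sum_l a_l \equiv i \pmod r$.
\end{definition}

These conditions depend only on $x_{-i}$. They are open conditions,
because the points $t_l$ are determined by $t_{i+1}$ and for fixed
$t_{i+1}$ they vary continuously with $x_{-i}$.

\begin{lemma}\label{caught}
At every mixed profile, some player rejects a move in their own support.
\end{lemma}

\begin{proof}
The function $h = h_r \circ \cdots \circ h_1$ is continuous,
nondecreasing and piecewise affine, and it fixes $0$ and $1$. There is
an open interval $I$ on which $h$ is affine with positive slope, and one
of whose endpoints is fixed by $h$. Indeed, if the slope just to the
right of $0$ is positive we use that endpoint. Otherwise $h$ has a least
positive fixed point, with $h(t) < t$ for all smaller $t > 0$, and the
slope just to its left exceeds $1$.

Each partial composite $h_{l-1} \circ \cdots \circ h_1$ (the identity
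for $l = 1$) is strictly increasing on $I$. After shrinking $I$ towards
its fixed endpoint, this composite maps $I$ into a single interval
$J(a_l)$. Since $h_l$ is not constant there, $a_l \in \supp x_l$. Choose
$t \in I$ so close to the fixed endpoint that $h(t) \in I$. Starting
from $t$ and applying $h_1,\ldots,h_r,h_1,\ldots,h_{r-1}$ in turn gives
$2r$ points, lying in
\[ J(a_1),\ldots,J(a_r),J(a_1),\ldots,J(a_r) \]
For $1 \le i \le r$, the points in positions $i+1,\ldots,i+r$ show that
$(a_1,\ldots,a_r)$ is visible to player $i$. So the player
$i \equiv \sum_l a_l$ rejects $a_i$.
\end{proof}

\begin{lemma}\label{few}
At an $s$-sparse profile each player rejects at most
$\lceil n/r \rceil + (r-1)(s-1)$ moves.
\end{lemma}

\begin{proof}
Each $t_l$ is a nondecreasing function of $t_{i+1}$, so the profiles
visible to $i$ form a chain in the coordinatewise order. Cut this chain
into maximal blocks on which $a_{-i}$ is constant. Each of the $r-1$
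coordinates of $a_{-i}$ changes at most $s-1$ times, so there are at
most $(r-1)(s-1)+1$ blocks. If $a_i$ increases by $d$ from the start to
the end of a block, then at most $d/r + 1$ profiles in that block have
sum congruent to $i$. The numbers $d$ add up to at most $n-1$. The
number of rejected moves is therefore at most
\[ \Big\lfloor \frac{n-1}{r} \Big\rfloor + (r-1)(s-1) + 1
 = \Big\lceil \frac nr \Big\rceil + (r-1)(s-1) \qedhere \]
\end{proof}

\begin{theorem}\label{many}
Let $r \ge 2$, $s \ge 1$ and $0 \le c < n$, and consider finite games
with $r$ players, each having $n$ moves and slack $n-1-c$.
\begin{enumerate}
\item If $c < n/r$ then every such game has a pure equilibrium.
\item If $c \ge \lceil n/r \rceil + (r-1)(s-1)$ then some such game,
with outcomes in $\R^{rn}$, has no $s$-sparse equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first case each player is dissatisfied at no more than
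$cn^{r-1}$ pure profiles, and $rcn^{r-1} < n^r$.

For the second, since rejection is an open condition, we can choose
continuous functions $\rho_{i,a} : (\R^n)^{r-1} \to [0,\infty)$ such that
for mixed profiles $x$ we have $\rho_{i,a}(x_{-i}) > 0$ iff $i$ rejects
$a$ at $x$. Let
\[ F_i(v) = \{ a \mid \rho_{i,a}(v) \le \ord_c (b \mapsto \rho_{i,b}(v)) \} \]
Then $F_i$ has closed graph, and $|F_i(v)| \ge n - c$ for all $v$. If $x$
is $s$-sparse then the order statistic is $0$ at $v = x_{-i}$ by lemma
\ref{few}, so $F_i(x_{-i})$ is the set of moves which $i$ does not
reject.

Give every player the outcome space $(\R^n)^r$, and the outcome function
which sends a pure profile to the corresponding tuple of vertices. Then
$q_i^*(x) = x$ and $p_i^x(a) = x(i \mapsto a)$. Define
\[ \varphi_i(p) = \conv \{ p(a) \mid a \in F_i(p(1)_{-i}) \} \]
This quantifier has nonempty compact convex values and slack $n-1-c$.
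Its graph is the union, over the nonempty sets $N$ of moves, of the
closed sets
\[ \{ (p,w) \mid N \subseteq F_i(p(1)_{-i}),\ w \in \conv p(N) \} \]
and so is closed. A profile $x$ is an equilibrium iff
$\supp x_i \subseteq F_i(x_{-i})$ for every $i$. By lemma \ref{caught}
this fails for every $s$-sparse $x$.
\end{proof}

The first part and the case $s = 1$ of the second recover the threshold
of \citet{pradelski26}. In general, fix $r$ and $0 < \gamma < 1$, and let
$c = \lfloor \gamma n \rfloor$. If $\gamma < 1/r$ then no randomisation
is needed, and if $\gamma > 1/r$ then supports of size $\Theta(n)$ are
needed in the worst case.

\section{Conclusions}

In Hedges' theorem a selection function serves only to show that best
responses exist. We have seen that the number of selection functions
also controls how much the players must randomise. For two players with
equally many moves, each additional selection function, given to either
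player, removes exactly one move from the worst-case supports of both
until the equilibrium is pure. Allowing arbitrary quantifiers and
outcome spaces costs nothing here, since the worst case is already a
zero-sum game with real outcomes.

Two cases are not determined exactly. For rectangular games we do not
know whether condition (\ref{criterion}) is always necessary, although
theorem \ref{support-number} bounds the possible loss by a factor $e$
and rounding. For three or more players we do not know the worst-case
support when $c$ is close to $n/r$. The proof of theorem
\ref{coincidence} does not extend directly: lemma \ref{lifting} uses the
fact that the opponent's sparse strategies form a space of dimension at
most $s-1$, and this fails when there are several opponents.

\begin{thebibliography}{99}

\bibitem[Ahunbay et~al.(2026)]{ahunbay26}
M.~\c{S}. Ahunbay, P.~W. Goldberg, E.~Lock, P.~Mertikopoulos,
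B.~S.~R. Pradelski and B.~Tarbush.
Avoiding the worst: the computational complexity of not
worst-responding. arXiv:2602.10966, 2026.

\bibitem[Alth\"ofer(1994)]{althofer94}
I.~Alth\"ofer. On sparse approximations to randomized strategies and
convex combinations. \emph{Linear Algebra Appl.}, 199:339--355, 1994.

\bibitem[Basu et~al.(2006)]{basu06}
S.~Basu, R.~Pollack and M.-F. Roy. \emph{Algorithms in Real Algebraic
Geometry}. Springer, second edition, 2006.

\bibitem[Boole(1857)]{boole57}
G.~Boole. On the comparison of transcendents, with certain applications
to the theory of definite integrals. \emph{Phil. Trans. R. Soc. London},
147:745--803, 1857.

\bibitem[Butler et~al.(2008)]{butler08}
S.~Butler, M.~T. Hajiaghayi, R.~D. Kleinberg and T.~Leighton. Hat
guessing games. \emph{SIAM J. Discrete Math.}, 22:592--605, 2008.

\bibitem[Chen et~al.(2009)]{chen09}
X.~Chen, X.~Deng and S.-H. Teng. Settling the complexity of computing
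two-player Nash equilibria. \emph{J. ACM}, 56(3), 2009.

\bibitem[Daskalakis et~al.(2023)]{daskalakis23}
C.~Daskalakis, N.~Golowich, N.~Haghtalab and A.~Shetty. Smooth Nash
equilibria: algorithms and complexity. arXiv:2309.12226, 2023.

\bibitem[Eilenberg and Montgomery(1946)]{eilenberg46}
S.~Eilenberg and D.~Montgomery. Fixed point theorems for multi-valued
transformations. \emph{Amer. J. Math.}, 68:214--222, 1946.

\bibitem[Eisenbud(1995)]{eisenbud95}
D.~Eisenbud. \emph{Commutative Algebra with a View Toward Algebraic
Geometry}. Springer, 1995.

\bibitem[Escard\'o and Oliva(2011)]{escardo11}
M.~Escard\'o and P.~Oliva. Sequential games and optimal strategies.
\emph{Proc. R. Soc. A}, 467:1519--1545, 2011.

\bibitem[Hedges(2013)]{hedges13}
J.~Hedges. A generalisation of Nash's theorem with higher-order
functionals. arXiv:1301.4845, 2013.

\bibitem[Lipton et~al.(2003)]{lipton03}
R.~J. Lipton, E.~Markakis and A.~Mehta. Playing large games using simple
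strategies. In \emph{Proc. 4th ACM Conference on Electronic Commerce},
pages 36--41, 2003.

\bibitem[Loomis(1946)]{loomis46}
L.~H. Loomis. A note on the Hilbert transform. \emph{Bull. Amer. Math.
Soc.}, 52:1082--1086, 1946.

\bibitem[McGinnis and Zerbib(2021)]{mcginnis21}
D.~McGinnis and S.~Zerbib. A sparse colorful polytopal KKM theorem.
arXiv:2112.14421, 2021.

\bibitem[Munkres(1984)]{munkres84}
J.~R. Munkres. \emph{Elements of Algebraic Topology}. Addison-Wesley,
1984.

\bibitem[Nash(1950)]{nash50}
J.~F. Nash. Equilibrium points in $n$-person games. \emph{Proc. Natl.
Acad. Sci. USA}, 36:48--49, 1950.

\bibitem[Pradelski and Tarbush(2026)]{pradelski26}
B.~S.~R. Pradelski and B.~Tarbush. Satisficing equilibrium.
arXiv:2409.00832, version of April 2026.

\bibitem[Sober\'on(2021)]{soberon21}
P.~Sober\'on. Fair distributions for more participants than allocations.
arXiv:2110.03600, 2021.

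\end{thebibliography}

\end{document}
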